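\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{A}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathscr A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\sa}{\mathsf a}
\newcommand{\one}{\mathbf 1}
\newcommand{\per}{\mathrm{per}}
\newcommand{\poly}{\mathrm{poly}(L)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title[Gaussian universality of quantum PINNs]{Gaussian universality of locally scrambled quantum physics informed neural networks on lattices of dimension two and higher}
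\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We identify the large-depth neural tangent kernel of quantum physics-informed neural networks on qubit lattices of dimension $D\ge2$. The layout is any periodic connected one, and the two-qubit gates are arbitrary except for product and dual-unitary gates. The trainable and encoding rotations are surrounded by frozen one-qubit gates drawn from a $2$-design. With depth $L$ and inputs scaled by $L^{-1/2}$, the tangent kernel and the covariance converge at rate $1/L$ to the same Gaussian kernel. For a fixed training set and depth below a logarithmic threshold, the trained wide network therefore converges to the posterior of classical Gaussian-kernel collocation. This limit converges to the solution of the elliptic Dirichlet problem as the training time and the number of points grow, and we find the sharp rate of its loss for Sobolev solutions. The main step is a spectral gap which shows that the Pauli strings contributing to a local observable stay of bounded size. As long as light cones do not wrap around the lattice, the gap also gives the exact asymptotics of the barren plateau, and a classical algorithm, quasi-polynomial in $L$, whose mean square error is small relative to the exponentially small variance.
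\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mesh-free solvers for partial differential equations (PDEs) represent the unknown by a parametric function and tune the parameters until the equation is nearly satisfied. We consider the elliptic problem
\begin{equation}\label{eq:pde}
\begin{cases}\A u=f&\text{in }B,\\ u=g&\text{on }\partial B,\end{cases}
\qquad
\A u=-\sum_{i,j=1}^d\partial_{x_j}\big(a_{ij}\,\partial_{x_i}u\big),
\end{equation}
on a bounded Lipschitz domain $B\subset\R^d$. In a physics-informed neural network the parametric function is a neural network, trained on the residuals of \eqref{eq:pde} at finitely many points \cite{RPK}. In a quantum physics-informed neural network (QPINN) it is an expectation value measured at the output of a quantum circuit, whose gates depend on the input $x$ and on trainable angles $\Theta$ \cite{KPE}.

Melchor Hernandez and De Palma \cite{MD}, building on \cite{ABT,GD,MGPD}, proved that wide QPINNs train lazily: the gradient flow stays close to a linear flow driven by the neural tangent kernel (NTK) \cite{JGH}. In this theory the kernel is an input. Its smallest eigenvalue on the training set is assumed to be positive, and the limit theorems assume that the kernel converges when the depth grows with the width. The limit is not identified, so the theory does not say which function is learned, or whether it solves \eqref{eq:pde}. The dependence of the accuracy on the number of points and on the training time is posed as an open problem in \cite{MD}.

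The most interesting case is that of $m$ qubits on a lattice of dimension $D\ge2$, with depth $L$ proportional to $\log m$. The light cone of one measured qubit then carries a Hilbert space of superpolynomial dimension, which leaves room for quantum advantage \cite{GD,MD}. Moreover, as noted in \cite{MD}, the classical algorithm of \cite{MPD} for the NTK does not apply, because an encoding that can be differentiated in $x$ is not made of Clifford gates.

\medskip
\textbf{Our contribution.}
We solve this case for \emph{locally scrambled lattice circuits}, defined in Section~\ref{sub:qnn}. They live on a torus of dimension $D\ge2$ whose side exceeds a constant times $L$. Their layout is periodic and connected. Their two-qubit gates are fixed, and are neither product nor dual-unitary gates; CZ, CNOT and almost every two-qubit unitary are allowed. Each qubit in each layer carries a trainable rotation and an encoding rotation, placed between two frozen one-qubit gates drawn from a $2$-design. The four statements below concern these circuits.

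\begin{thm}[Gaussian universality -- informal statement]\label{thm:i1}
The variance of each measured qubit is $e^{-\zeta L}$ times an asymptotically periodic positive factor, for some $\zeta>0$. If the encoding involves all directions of $\R^d$ and is scaled by $L^{-1/2}$, then the normalized analytic NTK and the normalized covariance both converge, with all derivatives and at rate $1/L$, to
\[
\Phi(x,x')=\exp\big(-(x-x')^T\Sigma\,(x-x')\big),\qquad\Sigma>0 .
\]
\end{thm}

Thus the gates, the layout and the dimension of the lattice enter the limit only through one $d\times d$ matrix.

\begin{thm}[The trained QPINN -- informal statement]\label{thm:i2}
Take the encoding of Theorem~\ref{thm:i1}, and let $L\to\infty$ with $\limsup\zeta L/\log m<1$. Fix a training set for the strong or the variational formulation. Then the training is lazy in $C^2$, uniformly in time. The fully trained network converges in distribution to the Gaussian process with covariance $\Phi$ conditioned on the training equations.
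\end{thm}

No hypothesis on the eigenvalues of the NTK is needed. Beyond the depth $\zeta^{-1}\log m$, the variance of the measured observable tends to zero.

\begin{thm}[Convergence to the solution -- informal statement]\label{thm:i3}
Let $d\ge2$ and let the coefficients of $\A$ be symmetric and $C^1$. Train the limit network of Theorem~\ref{thm:i2} for a time $t$ on $n\ge t^3$ random interior points and as many boundary points. As $t\to\infty$ it converges in $L^2(B)$ to the weak solution. For solutions in the unit ball of $H^s$, with $s\ge3$ an integer, the worst expected population loss is of order exactly $(\log\log t/\log t)^{2(s-2)}$. More points do not improve this order.
\end{thm}

\begin{thm}[Classical simulation -- informal statement]\label{thm:i4}
Given the gates, the expectation value of a measured qubit can be estimated with $\exp(O(\log^{3D}(L/\delta)))$ arithmetic operations, with mean square error over the frozen gates at most $\delta^2$ times its variance. In the setting of Theorem~\ref{thm:i2}, for the strong formulation, the network trained from a given random initialization can be evaluated classically with $m^{1+o(1)}$ operations, up to an error of order $1/L$ in probability.
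\end{thm}

All four results come from one fact. Second moments of the circuit are sums over histories of the support of a Pauli string. A typical support fills the light cone, but we prove that the supports which contribute to the output stay of size $O(1)$. Nahum, Roy, Vijay and Zhou \cite{NRVZ} predicted this behavior for correlation functions in $D\ge2$, on the grounds that a large support pays for its perimeter. Two difficulties stand in the way of a proof. First, for gates such as CZ the usual domain-wall expansion has negative weights, and their absolute values sum to more than one. We replace it by a domination between positive measures. Second, a support can split into distant droplets of bounded total perimeter. We show that such configurations decay at least twice as fast as the leading ones.

The paper is organized as follows. Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:gap} proves the spectral gap. Section~\ref{sec:kernel} derives the limit kernel and the classical algorithm. Section~\ref{sec:lazy} treats the training, and Section~\ref{sec:pde} the convergence to the solution. Section~\ref{sec:comparison} compares our results with earlier work, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app} states the known theorems that we use.

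\begin{table}[ht]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol&Description&Introduced in\\
\midrule
$\Lambda$, $Y$&training functionals and labels&Section~\ref{sub:data}\\
$m$, $L$, $D$, $p$&number of qubits, depth, lattice dimension, period&Section~\ref{sub:qnn}\\
$b$, $b_K$&normalizations of the model and of the NTK&\eqref{eq:model}, \eqref{eq:Sigma}\\
$A_\ell$, $T$&support process and its kernel over one period&Section~\ref{sub:support}\\
$S_\sigma$, $\cB$&purity measures and the associated Banach space&Section~\ref{sub:norm}\\
$\Sigma$, $\Phi$&limit metric and limit kernel&\eqref{eq:Sigma}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

The positive constants $C,c$ may change from line to line. They never depend on $m$ or $L$. We write $\poly$ for a quantity bounded by $CL^C$.

\subsection{Training data}\label{sub:data}
Let $Q$ be a closed cube containing $\overline B$ in its interior. The coefficients $a_{ij}=a_{ji}$ are restrictions of $C^1$ functions on $\R^d$, and they are uniformly elliptic on $\overline B$. We take $f\in L^2(B)$ and $g\in H^{1/2}(\partial B)$, with fixed representatives, and denote by $u^*\in H^1(B)$ the weak solution of \eqref{eq:pde}.

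A training set consists of finitely many linearly independent continuous linear functionals $\Lambda=(\Lambda_i)$ on $C^2(Q)$ and a vector $Y$ of labels, both independent of $m$. The loss is
\begin{equation}\label{eq:loss}
\cL(u)=\tfrac12\|\Lambda u-Y\|_2^2 .
\end{equation}
This covers the two formulations of \cite{MD}. In the \emph{strong formulation} the functionals are $\A u(x_i)$ and $u(\hat x_j)$, at distinct points $x_i\in B$ and $\hat x_j\in\partial B$. They are nonzero and have disjoint supports, so they are independent.

In the \emph{variational formulation} the interior functionals are $\int_Ba\nabla u\cdot\nabla\varphi_i$, where $\varphi_i\in H^1_0(B)$ are linearly independent. To check independence, test a vanishing combination on $C_c^\infty(B)$. The corresponding combination $\varphi\in H_0^1(B)$ of the $\varphi_i$ solves $\A\varphi=0$, so $\varphi=0$. The coefficients of the boundary points then vanish too.

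\subsection{Quantum neural networks}\label{sub:qnn}
For each $\ell\ge1$, let $M_\ell$ be a set of disjoint pairs of sites of $\Z^D$. Let $G_\ell$ be a tensor product of fixed two-qubit gates, one on each pair of $M_\ell$. For each $\ell\ge0$ and each site $y$, fix a vector $\xi_{\ell,y}\in\R^d$, possibly zero, and a Pauli matrix $\mathcal P_{\ell,y}$.

\begin{ass}[Layout]\label{A1}
We have $D\ge2$. For some integer $p$, all these data are invariant under $\ell\mapsto\ell+p$ and under translations by $p\Z^D$. The graph $\mathscr G$ on $\Z^D$ with edges $M_1\cup\dots\cup M_p$ is connected.
\end{ass}

Distances are measured in the sup norm, and $r_0$ is the largest length of an edge of $\mathscr G$. We place $m=N^D$ qubits on the torus $(\Z/N\Z)^D$, where $N>4r_0L$ is a multiple of $p$. Numbering the layers backwards from the measurement, we set
\begin{equation}\label{eq:circuit}
\begin{gathered}
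U(\Theta,x)=R_0\,G_1R_1\cdots G_LR_L,\qquad
R_\ell=\bigotimes_yF_{\ell,y}\,\Xi_{\ell,y}\,F'_{\ell,y},\\
\Xi_{\ell,y}=e^{-\frac i2\varepsilon(\xi_{\ell,y}\cdot x)\mathcal P_{\ell,y}}\,e^{-i\theta_{\ell,y}Z}.
\end{gathered}
\end{equation}
The angles $\Theta=(\theta_{\ell,y})$ are trained, the one-qubit gates $F_{\ell,y},F'_{\ell,y}$ are frozen, and $0<\varepsilon\le1$ is the scale of the encoding. Each factor $G_\ell R_\ell$ is a layer in the sense of \cite{GD,MD}, with generators $F'^\dagger_{\ell,y}ZF'_{\ell,y}$.

For a gate $G$ on a pair $e=\{y,z\}$ and for $A,A'\subset e$, let
\[
\pi_G(A,A')=3^{-|A|}\sum_{\supp P=A}\ \sum_{\supp P'=A'}\big(\tfrac14\tr[P'G^\dagger PG]\big)^2,
\]
where $P,P'$ are Pauli strings. Conjugation by $G$ is orthogonal in the Pauli basis. Hence $\pi_G$ is a stochastic matrix which fixes $\emptyset$ and preserves the measure $3^{|A|}$. It does not change if $G$ is multiplied by one-qubit gates. Up to such gates, $G=\exp(i(c_1XX+c_2YY+c_3ZZ))$ \cite{KC}, which commutes with the swap. So on the states $\{y\},\{z\},e$ we have
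\begin{equation}\label{eq:pi}
\pi_G=\begin{pmatrix}\alpha&\beta&\gamma\\ \beta&\alpha&\gamma\\ \gamma/3&\gamma/3&1-2\gamma/3\end{pmatrix},\qquad\alpha+\beta+\gamma=1 .
\end{equation}
Explicitly, $\alpha=\frac13\sum_{i<j}\cos^2(2c_i)\cos^2(2c_j)$ and $\beta=\frac13\sum_{i<j}\sin^2(2c_i)\sin^2(2c_j)$.

\begin{ass}[Two-qubit gates]\label{A2}
Every two-qubit gate of the circuit has $\alpha>0$ and $\gamma>0$.
\end{ass}

This excludes exactly the product gates and the dual-unitary gates. Up to one-qubit gates, the latter are a swap followed by a controlled phase \cite{BKP}. For CZ and CNOT one has $(\alpha,\beta,\gamma)=(\frac13,0,\frac23)$.

\begin{ass}[Initialization]\label{A3}
The gates $F_{\ell,y},F'_{\ell,y}$ and the initial angles $\Theta_0$ are all independent. The angles are uniform on $[0,\pi]$. The gates are drawn from a unitary $2$-design, for instance the Haar measure or the uniform measure on the one-qubit Clifford group.
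\end{ass}

The expectation $\E$ refers to this initialization. The model function is
\begin{equation}\label{eq:model}
u(\Theta,x)=\frac1b\sum_ku_k(\Theta,x),\qquad
u_k=\langle0^m|U^\dagger Z_kU|0^m\rangle,\qquad
b^2=\sum_k\E\,u_k(\Theta_0,x)^2 .
\end{equation}
Averaging over $F_{0,k}$ gives $\E u_k=0$. By Lemma~\ref{lem:moments} below, $b$ does not depend on $x$ and $u(\Theta_0,x)$ has unit variance.

\begin{ass}[Encoding]\label{A4}
The vectors $\xi_{\ell,y}$ span $\R^d$, and $\varepsilon=L^{-1/2}$.
\end{ass}

\subsection{Light cones}\label{sub:cones}
The function $u_k$ depends only on the gates within distance $r_0L$ of $k$, so it can be computed on $\Z^D$ instead of the torus. Each $u_k$ depends on $\poly$ gates, and each gate influences $\poly$ of the $u_k$.

As a function of a single rotation angle, $u_k$ is a constant plus a sinusoid, so its derivative is a difference of two shifted values. This gives the \emph{shift rule}: any derivative of $u_k$ of fixed order in $(\Theta,x)$ is a linear combination, with bounded deterministic coefficients, of $\poly$ values of $u_k$ for circuits in which some angles of the gates $\Xi_{\ell,y}$ are shifted by fixed amounts. In particular all these derivatives are bounded by $\poly$.

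\subsection{The neural tangent kernel}
Given a normalization $b_K>0$, which we fix in \eqref{eq:Sigma}, we train by the gradient flow
\begin{equation}\label{eq:flow}
\dot\Theta_t=-b_K^{-1}\,\nabla_\Theta\cL\big(u(\Theta_t,\cdot)\big).
\end{equation}
The empirical NTK, the analytic NTK and the covariance at initialization are
\[
\widehat K(x,x')=\frac{\nabla_\Theta u(\Theta_0,x)\cdot\nabla_\Theta u(\Theta_0,x')}{b_K},\qquad
K=\E\widehat K,\qquad
\mathcal K(x,x')=\E\big[u(\Theta_0,x)u(\Theta_0,x')\big].
\]

\section{A spectral gap for the support process}\label{sec:gap}

Throughout this section we assume A\ref{A1}--A\ref{A3}.

\subsection{Second moments}\label{sub:support}
The \emph{support process} is the following Markov chain on finite subsets of $\Z^D$. To obtain $A_\ell$ from $A_{\ell-1}$, update $A_{\ell-1}\cap e$ with the matrix \eqref{eq:pi} of the gate on $e$, independently for all $e\in M_\ell$. We denote this transition kernel by $P_\ell$ and set $T=P_1\cdots P_p$. Nonempty sets stay nonempty. We write $\mathbb P_k$ for the law of $\mathbf A=(A_0,\dots,A_L)$ when $A_0=\{k\}$.

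For a history $\mathbf A$, define $u_{k,\mathbf A}$ by evolving $Z_k$ in the Heisenberg picture and keeping, at each layer $R_\ell$, only the Pauli strings with support $A_\ell$. One-qubit gates preserve supports, and $u_k=\sum_{\mathbf A}u_{k,\mathbf A}$. The next lemma is a version of the standard mapping of \cite{ODP,NVH}.

\begin{lem}\label{lem:moments}
Consider two circuits \eqref{eq:circuit} with the same frozen gates and with arbitrary deterministic one-qubit gates $\Xi_{\ell,y}$ and $\Xi'_{\ell,y}$. Let $\lambda_{\ell,y}=\frac13\tr[\mathcal R^T\mathcal R']$, where $\mathcal R,\mathcal R'\in SO(3)$ are the rotations induced by $\Xi_{\ell,y},\Xi'_{\ell,y}$. Then
\begin{equation}\label{eq:moments}
\E\big[u_{k,\mathbf A}\,u'_{k',\mathbf A'}\big]=\delta_{kk'}\,\delta_{\mathbf A\mathbf A'}\,\mathbb P_k(\mathbf A)\,3^{-|A_L|}\prod_{\ell=0}^L\prod_{y\in A_\ell}\lambda_{\ell,y}.
\end{equation}
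\end{lem}

\begin{proof}
Let $\Pi=\frac13(X\otimes X+Y\otimes Y+Z\otimes Z)$ act on two copies of a qubit. Averaging over one frozen gate fixes $I\otimes I$, sends $P\otimes P$ to $\Pi$ for $P\ne I$, and annihilates $P\otimes P'$ for $P\neq P'$. So the block $F\Xi F'$ acts in the same way, with $\lambda\Pi$ in place of $\Pi$.

The layer $R_\ell$ therefore forces the strings of the two copies to agree, which gives the Kronecker symbols. It sends a doubled string with support $A$ to $\bigotimes_{y\in A}\lambda_{\ell,y}\Pi$. After conjugating $\bigotimes_{y\in A}\Pi$ by $G_{\ell+1}$ in both copies, the doubled strings with support $A'$ have total coefficient $P_{\ell+1}(A,A')$, by the definition of $\pi_G$. Finally, $\langle00|\Pi|00\rangle=\frac13$.
\end{proof}

Let $h_0(A)=3^{-|A|}$ for $A\neq\emptyset$, and $h_0(\emptyset)=0$. For two equal circuits all the $\lambda_{\ell,y}$ are $1$. Hence
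\begin{equation}\label{eq:Q}
\E u_k^2=(P_1\cdots P_Lh_0)(\{k\}),\qquad\text{and}\qquad
\Q_k(\mathbf A):=\frac{\mathbb P_k(\mathbf A)\,3^{-|A_L|}}{\E u_k^2}
\end{equation}
is a probability measure. It gives the share of the variance carried by each history.

\subsection{The purity norm}\label{sub:norm}
For a finite set $\sigma\subset\Z^D$, consider the measure on finite sets
\[
S_\sigma(A)=2^{-|\sigma|}\,3^{|A|}\,\one[A\subset\sigma].
\]
It is a product over sites. If $h(A)$ is the mean square of the Pauli expectations with support $A$ in a quantum state, then $\langle S_\sigma,h\rangle=\sum_AS_\sigma(A)h(A)$ is the purity of the region $\sigma$. Let $\cB$ be the Banach lattice of the functions $h$ on finite sets with $h(\emptyset)=0$ and
\[
\|h\|=\sup_\sigma\,\langle S_\sigma,|h|\rangle<\infty .
\]
We have $|h(A)|\le\|h\|$ and $\|h_0\|\le1$. If $h$ vanishes unless $A\subset\Omega$, then
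\begin{equation}\label{eq:restrict}
\langle S_\sigma,h\rangle=2^{-|\sigma\setminus\Omega|}\langle S_{\sigma\cap\Omega},h\rangle .
\end{equation}
Let $\cB_\per$ be the closed sublattice of the functions invariant under $p\Z^D$. It contains $h_0$, and the indicator $\one_{[A]}$ of the translates by $p\Z^D$ of any nonempty $A$. We write $\|\cdot\|$ and $\|\cdot\|_\per$ for the operator norms on $\cB$ and $\cB_\per$.

\begin{lem}[Perimeter bound]\label{lem:perimeter}
Each $P_\ell$ is a contraction of $\cB$ and of $\cB_\per$. Moreover, for all $\sigma$ and all $h\in\cB$,
\begin{equation}\label{eq:perimeter}
\langle S_\sigma,T|h|\rangle\le e^{-c|\sigma|^{1/2}}\|h\| .
\end{equation}
In particular $\|T\|<1$.
\end{lem}

\begin{proof}
Consider one gate on $e=\{y,z\}$, and list measures by their values on $\emptyset,\{y\},\{z\},e$:
\[
S_\emptyset=(1,0,0,0),\quad S_{\{y\}}=\tfrac12(1,3,0,0),\quad S_{\{z\}}=\tfrac12(1,0,3,0),\quad S_e=\tfrac14(1,3,3,9).
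\]
The measures $S_\emptyset$ and $S_e$ are invariant under $\pi_G$, and $S_{\{y\}}\pi_G=\frac12(1,3\alpha,3\beta,3\gamma)$. Define the nonnegative weights
\[
w_1=(\alpha-\tfrac\gamma3)_+,\qquad w_2=(\beta-\tfrac\gamma3)_+,\qquad w_3=\tfrac{2\gamma}3,\qquad w_0=\tfrac12\big(1-w_1-w_2-\tfrac\gamma3\big).
\]
Comparing the four entries, we get
\begin{equation}\label{eq:domination}
S_{\{y\}}\pi_G\le w_0S_\emptyset+w_1S_{\{y\}}+w_2S_{\{z\}}+w_3S_e .
\end{equation}
The same holds with $y$ and $z$ exchanged. The weights sum to $\frac12(1+w_1+w_2+\gamma)$. This is less than $1$, because $w_2\le\beta$, and $w_1<\alpha$ by A\ref{A2}. Let $\kappa<1$ be the largest of these sums over the finitely many different gates.

Say that $\sigma$ \emph{cuts} a pair if it contains exactly one of its sites, and let $\mathrm{cut}_\ell(\sigma)$ be the number of pairs of $M_\ell$ cut by $\sigma$. Taking tensor products in \eqref{eq:domination} gives
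\[
S_\sigma P_\ell\le\kappa^{\mathrm{cut}_\ell(\sigma)}\sum_{\sigma'}\Gamma_\ell(\sigma,\sigma')\,S_{\sigma'},
\]
where $\Gamma_\ell$ is a stochastic kernel that modifies $\sigma$ only on the cut pairs. So $P_\ell$ is a contraction, and it preserves periodicity by A\ref{A1}. Since the kernels $P_\ell$ are positive, the inequality can be iterated. It follows that $\langle S_\sigma,T|h|\rangle\le\kappa^{\mathsf N}\|h\|$, where $\mathsf N$ is the minimum of $\sum_{\ell=1}^p\mathrm{cut}_\ell(\sigma_{\ell-1})$ over the trajectories $\sigma=\sigma_0,\dots,\sigma_p$ allowed by the $\Gamma_\ell$.

Let $\partial\sigma$ be the set of edges of $\mathscr G$ cut by $\sigma$. Each of them belongs to some $M_\ell$ with $\ell\le p$. If neither of its sites was in a cut pair before step $\ell$, then the edge is still cut at step $\ell$. So every edge of $\partial\sigma$ touches a pair that is cut at some step. A pair touches at most $2p$ edges, whence $\mathsf N\ge|\partial\sigma|/(2p)$.

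By A\ref{A1}, nearest neighbors in $\Z^D$ are joined in $\mathscr G$ by paths of bounded length. Hence $|\partial\sigma|$ is at least a constant times the number of nearest-neighbor edges cut by $\sigma$. Now we use $D\ge2$. A site is determined by the two lines through it in the first two coordinate directions. So in one of these directions $\sigma$ meets at least $|\sigma|^{1/2}$ lines, and each of them contains a cut edge. This proves \eqref{eq:perimeter}.
\end{proof}

\subsection{The spectral gap}
The perimeter bound says little about a set made of a few small and distant pieces. The next lemma deals with these sets.

\begin{lem}[Two droplets]\label{lem:droplets}
There is a constant $C_1\ge2pr_0$ with the following property. Let $\mathsf D_q$ be the multiplication by $\one[\diam A>C_1q^3]$. Then, for all large integers $q$,
\[
\|T^q\|\le Cq^{2D+4}\,\|T^q\|_\per,\qquad\|T^q\mathsf D_q\|\le C\,\|T^q\|^2 .
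\]
\end{lem}

\begin{proof}
By positivity it suffices to bound $\langle S_\sigma,T^qh\rangle$ and $\langle S_\sigma,T^q\mathsf D_qh\rangle$ for $\sigma\neq\emptyset$ and $h\ge0$ with $\|h\|\le1$.

By A\ref{A2}, $\delta_0=T(\{0\},\{0\})$ is positive. Since $T\one_{[\{0\}]}\ge\delta_0\one_{[\{0\}]}$, we have
\begin{equation}\label{eq:lower}
\|T^q\|\ge\|T^q\|_\per\ge\delta_0^q .
\end{equation}
By \eqref{eq:perimeter} there is a $C_0$ such that both pairings are at most $\delta_0^{2q}$ when $|\sigma|>C_0q^2$. We may therefore assume $|\sigma|\le C_0q^2$.

\emph{First bound.} Let $\Omega$ be the set of sites within distance $qpr_0$ of $\sigma$, so that $|\Omega|\le Cq^{D+2}$. The measure $S_\sigma T^q$ lives on subsets of $\Omega$, so we may assume that $h$ vanishes on all other sets. Let $\tilde h\ge h$ be the sum of the translates of $h$ by $p\Z^D$. For a finite set $\tau$, at most $|\tau||\Omega|$ translates contribute to $\langle S_\tau,\tilde h\rangle$. By \eqref{eq:restrict}, each contributes at most $\min(1,2^{|\Omega|-|\tau|})$. Hence $\|\tilde h\|\le|\Omega|^2$, and
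\[
\langle S_\sigma,T^qh\rangle\le\langle S_\sigma,T^q\tilde h\rangle\le|\Omega|^2\,\|T^q\|_\per .
\]

\emph{Second bound.} Link two sites of $\sigma$ if their distance is at most $3qpr_0$, and let $\sigma_1,\dots,\sigma_I$ be the resulting components. Let $\Omega_i$ be the set of sites within distance $qpr_0$ of $\sigma_i$. For a suitable $C_1$, each $\Omega_i$ has diameter at most $C_1q^3$. The $\Omega_i$ are disjoint and no gate meets two of them, so the components evolve independently for $q$ periods:
\begin{equation}\label{eq:product}
S_\sigma T^q=\bigotimes_{i=1}^I\big(2^{-|\sigma_i|}\delta_\emptyset+\eta_i\big).
\end{equation}
Here $\eta_i$ is the restriction of $S_{\sigma_i}T^q$ to the nonempty subsets of $\Omega_i$. For every function $\psi\ge0$ on the subsets of $\Omega_i$,
\begin{equation}\label{eq:replace}
\langle\eta_i,\psi\rangle\le\|T^q\|\,\max_{\tau\subset\Omega_i}\langle S_\tau,\psi\rangle .
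\end{equation}
Indeed, set $\psi$ to zero at $\emptyset$ and on the sets not contained in $\Omega_i$. By \eqref{eq:restrict}, the resulting function has norm at most the maximum in \eqref{eq:replace}.

Let $J\subset\{1,\dots,I\}$. We apply \eqref{eq:replace} to one factor at a time, taking for $\psi$ the integral of $h$ against the other factors. This produces sets $\tau_i\subset\Omega_i$ such that
\[
\Big\langle\bigotimes_{i\in J}\eta_i,\,h\Big\rangle\le\|T^q\|^{|J|}\,\big\langle S_{\bigcup_{i\in J}\tau_i},h\big\rangle\le\|T^q\|^{|J|}.
\]
Expand the product \eqref{eq:product}. Only the terms with at least two factors $\eta_i$ charge sets of diameter larger than $C_1q^3$. Therefore
\[
\langle S_\sigma,T^q\mathsf D_qh\rangle\le\sum_{|J|\ge2}\|T^q\|^{|J|}\,2^{-(I-|J|)}\le\binom I2\|T^q\|^2\Big(\frac12+\|T^q\|\Big)^{I-2}.
\]
For large $q$ we have $\|T^q\|\le\frac14$, and $\binom I2(3/4)^{I-2}$ is bounded in $I$.
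\end{proof}

\begin{thm}[Spectral gap]\label{thm:gap}
There are $\mu,\rho\in(0,1)$, a function $h_*\in\cB_\per$ which is positive on all nonempty sets, and a strictly positive functional $\nu$ on $\cB_\per$ with $\nu(h_*)=1$, such that
\begin{equation}\label{eq:gap}
\big\|\mu^{-q}T^qh-\nu(h)\,h_*\big\|\le C\rho^q\,\|h\|\qquad\text{for all }h\in\cB_\per,\ q\ge0 .
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1: quasi-compactness.} Let $\mu$ be the spectral radius of $T$ on $\cB_\per$. By Lemma~\ref{lem:perimeter} and \eqref{eq:lower}, $0<\mu<1$. Lemma~\ref{lem:droplets} gives
\begin{equation}\label{eq:musquare}
\limsup_{q\to\infty}\|T^q\mathsf D_q\|^{1/q}\le\mu^2<\mu .
\end{equation}
Up to translations by $p\Z^D$ there are finitely many sets of a given diameter, so $T^q(1-\mathsf D_q)$ has finite rank on $\cB_\per$. By Theorem~\ref{thm:KR}, there are nonzero $h_*\ge0$ and $\nu\ge0$ with $Th_*=\mu h_*$ and $\nu T=\mu\nu$.

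\textbf{Step 2: irreducibility.} By A\ref{A2}, every gate leaves its input unchanged with positive probability, so $T(A,A)>0$. If $y\in A$ and $\{y,z\}$ is an edge of $\mathscr G$, then in one period the chain can add or remove $z$ and change nothing else. These moves are reversible, and they lead from a nonempty $A$ to any finite connected set containing $A$. Since $\mathscr G$ is connected, $T$ is irreducible on the nonempty finite sets. In particular $h_*$ is positive on all of them.

By \eqref{eq:musquare}, $\nu\mathsf D_q=\mu^{-q}\nu T^q\mathsf D_q$ tends to zero in norm. As $\nu\ne0$, there is an $A$ with $\nu(\one_{[A]})>0$. For any nonempty $A'$ we have $T^q\one_{[A']}\ge T^q(A,A')\one_{[A]}$, so irreducibility gives $\nu(\one_{[A']})>0$. Thus $\nu(h)>0$ for all nonzero $h\ge0$, and we normalize $\nu(h_*)=1$.

\textbf{Step 3: the leading eigenvalue.} Let $Th=\omega\mu h$ with $|\omega|=1$ and $h\neq0$. The function $T|h|-\mu|h|$ is nonnegative and is annihilated by $\nu$, so it vanishes. Hence $|h|$ is positive on all nonempty sets. Equality in the triangle inequality shows that the phase of $h(A')$ is $\omega$ times the phase of $h(A)$ whenever $T(A,A')>0$. Taking $A'=A$ gives $\omega=1$.

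No nonzero eigenvector for $\mu$ vanishes at $\{0\}$, so the eigenspace is one-dimensional. There is no Jordan block, since $(T-\mu)h=h_*$ would imply $\nu(h_*)=0$. Thus $\mu$ is algebraically simple, and by Theorem~\ref{thm:KR} the rest of the spectrum lies in a disc of radius smaller than $\mu$. This gives \eqref{eq:gap}.
\end{proof}

For a residue class $\sa\in(\Z/p\Z)^{D+1}$, let $W_\sa$ be the number of points $(\ell,y)$ in the class $\sa$ with $0\le\ell\le L$ and $y\in A_\ell$. We set $\zeta=-p^{-1}\log\mu>0$.

\begin{thm}[The contributing supports are thin]\label{thm:thin}
Assume A\ref{A1}--A\ref{A3}. There are constants $v_\sa>0$ such that, uniformly in $k$:
\begin{enumerate}
\item[(i)] $\E u_k^2=c_{k,L}\,e^{-\zeta L}\,(1+O(e^{-cL}))$, where $c_{k,L}>0$ depends only on $k$ and $L$ modulo $p$;
\item[(ii)] $\E_{\Q_k}\big[(W_\sa/L)^j\big]=v_\sa^j+O(1/L)$ for each fixed integer $j\ge1$;
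\item[(iii)] $\Q_k(\diam A_\ell>R)\le Ce^{-cR^{1/3}}$ for all $0\le\ell\le L$ and $R\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $L$ is large. Write $L=pq+L'$ with $p\le L'<2p$, and let $h_1=P_1\cdots P_{L'}h_0$. By \eqref{eq:Q} and \eqref{eq:gap},
\[
\E u_k^2=(T^qh_1)(\{k\})=\mu^q\big(h_*(\{k\})\,\nu(h_1)+O(\rho^q)\big).
\]
This proves (i).

For (ii), let $W^{(\ell)}$ be the contribution of the layers $1,\dots,\ell$ to $W_\sa$. The layer $0$ contributes at most $1$, so it suffices to treat $W^{(L)}$. With expectations taken for the support process, define
\[
T^{[j]}h(A)=\E\big[(W^{(p)})^jh(A_p)\,\big|\,A_0=A\big],\qquad
h_1^{[j]}(A)=\E\big[(W^{(L')})^jh_0(A_{L'})\,\big|\,A_0=A\big].
\]
A support at most doubles in one layer, so $|T^{[j]}h(A)|\le C|A|^j\,T|h|(A)$. Since $|A|\le|\sigma|$ on the support of $S_\sigma$, \eqref{eq:perimeter} shows that $T^{[j]}$ is bounded on $\cB_\per$. For the same reason, and because $L'\ge p$, we have $h_1^{[j]}\in\cB_\per$. By the multinomial theorem,
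\[
\E u_k^2\cdot\E_{\Q_k}\big[(W^{(L)})^j\big]=\sum_{j_1+\dots+j_{q+1}=j}\frac{j!}{j_1!\cdots j_{q+1}!}\big(T^{[j_1]}\cdots T^{[j_q]}h_1^{[j_{q+1}]}\big)(\{k\}).
\]
Each term is $O(\mu^q)$ by \eqref{eq:gap}. All but $O(q^{j-1})$ of the terms have the form
\[
j!\,\big(T^{q_0}T^{[1]}T^{q_1}\cdots T^{[1]}T^{q_j}h_1\big)(\{k\}),\qquad q_0+\dots+q_j=q-j,
\]
and there are $\binom qj$ terms of this form. Replacing each $T^{q_i}$ by $\mu^{q_i}\nu(\cdot)h_*$ changes such a term by $O(\mu^q\sum_i\rho^{q_i})$. These errors sum to $O(\mu^qq^{j-1})$. Dividing by $\E u_k^2$ gives (ii), with
\[
v_\sa=\frac{\nu(T^{[1]}h_*)}{p\mu}.
\]
This is positive because $\nu$ is strictly positive and $T^{[1]}h_*\ge0$ is not zero.

For (iii), the diameter grows by at most $2r_0$ per layer, so it suffices to treat $\ell=pi$. Let $j$ be a large integer. If $i<j$, then $\diam A_\ell\le C_1j^3$. If $i\ge j$, then Lemma~\ref{lem:droplets} and \eqref{eq:gap} give
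\begin{align*}
\E u_k^2\cdot\Q_k(\diam A_\ell>C_1j^3)
&=\big(T^{i-j}\,(T^j\mathsf D_j)\,P_1\cdots P_{L-\ell}h_0\big)(\{k\})\\
&\le C\mu^{i-j}\cdot j^{4D+8}\mu^{2j}\cdot\mu^{L/p-i}.
\end{align*}
By (i), the probability is at most $Cj^{4D+8}\mu^j$, which proves (iii).
\end{proof}

\section{The limit kernel and classical simulation}\label{sec:kernel}

Let $\xi_\sa$ be the common value of $\xi_{\ell,y}$ on the class $\sa$. We define
\begin{equation}\label{eq:Sigma}
\Sigma=\frac13\sum_\sa v_\sa\,\xi_\sa\xi_\sa^T,\qquad
\Phi(x,x')=e^{-(x-x')^T\Sigma(x-x')},\qquad
b_K=\frac83\,L\sum_\sa v_\sa .
\end{equation}

\begin{thm}[Gaussian universality]\label{thm:kernel}
Assume A\ref{A1}--A\ref{A4}. Then $\Sigma$ is positive definite, $b^2\asymp me^{-\zeta L}$, and for each fixed $j$, as $L\to\infty$,
\[
\|K-\Phi\|_{C^j(Q\times Q)}+\|\mathcal K-\Phi\|_{C^j(Q\times Q)}=O(1/L).
\]
\end{thm}

\begin{proof}
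The first two claims follow from A\ref{A4} and Theorem~\ref{thm:thin}. Let $\Q$ be the mixture of the $\Q_k$ with weights $\E u_k^2/b^2$. Put $r=x-x'$ and $\phi_\sa=\xi_\sa\cdot r/\sqrt L$.

Apply Lemma~\ref{lem:moments} to the circuits with arguments $(\Theta,x)$ and $(\Theta',x')$. At $\Theta=\Theta'$ and for $(\ell,y)$ in the class $\sa$,
\[
\lambda_{\ell,y}=\lambda(\phi_\sa):=\frac{1+2\cos\phi_\sa}3,\qquad
\partial_{\theta_{\ell,y}}\partial_{\theta'_{\ell,y}}\lambda_{\ell,y}=\frac83\,\chi_\sa(\phi_\sa).
\]
Here $\chi_\sa(\phi)=\cos\phi$ if the encoding axis is $Z$, and $\chi_\sa(\phi)=(1+\cos\phi)/2$ otherwise. Summing \eqref{eq:moments} over the histories, we obtain $\mathcal K=\E_\Q\Psi_L(W/L,r)$ and $K=\E_\Q\widetilde\Psi_L(W/L,r)$. The two functions are defined, for vectors $w=(w_\sa)$ with nonnegative entries, by
\[
\Psi_L(w,r)=\exp\Big(\sum_\sa w_\sa\,L\log\lambda(\phi_\sa)\Big),\qquad
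\widetilde\Psi_L(w,r)=\frac{\sum_\sa w_\sa\,\chi_\sa(\phi_\sa)/\lambda(\phi_\sa)}{\sum_\sa v_\sa}\,\Psi_L(w,r).
\]
On bounded sets of $r$ and for large $L$, we have $L\log\lambda(\phi_\sa)\le0$ and, with all derivatives,
\[
L\log\lambda(\phi_\sa)=-\tfrac13(\xi_\sa\cdot r)^2+O(1/L),\qquad
\chi_\sa(\phi_\sa)/\lambda(\phi_\sa)=1+O(1/L).
\]
So both functions are $\Phi+O(1/L)$ in $C^j$ at $w=v$. Their derivatives in $(w,r)$ are bounded by polynomials in $|w|$, uniformly in $L$.

Theorem~\ref{thm:thin}(ii) gives $\E_\Q[W/L]=v+O(1/L)$. By the binomial formula it also gives $\E_\Q|W/L-v|^{2i}=O(1/L)$ for each integer $i\ge1$. A first-order Taylor expansion in $w$ at $v$, applied to each derivative in $r$, concludes the proof.
\end{proof}

The kernels depend on $\varepsilon$ and $x-x'$ only through $\varepsilon(x-x')$. So the theorem also describes the unscaled encoding $\varepsilon=1$: near the diagonal its kernel is a Gaussian of width $L^{-1/2}$.

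Let $u_k^R$ be the sum of the $u_{k,\mathbf A}$ over the histories with $\diam A_\ell\le R$ for all $\ell$. We set $u^R=b^{-1}\sum_ku_k^R$.

\begin{thm}[Simulation with relative error]\label{thm:simulation}
Assume A\ref{A1}--A\ref{A3}. For all deterministic gates $\Xi_{\ell,y}$ and all $R\ge1$,
\begin{equation}\label{eq:truncation}
\E\,|u_k-u_k^R|^2\le CL\,e^{-cR^{1/3}}\,\E u_k^2 .
\end{equation}
Given the gates, $u_k^R$ can be computed with $L^{D+1}e^{O(R^D)}$ arithmetic operations. In particular, for $0<\delta<\frac12$, a mean square error at most $\delta^2\,\E u_k^2$ costs $\exp(O(\log^{3D}(L/\delta)))$ operations.
\end{thm}

\begin{proof}
By \eqref{eq:moments}, the left-hand side of \eqref{eq:truncation} equals $\E u_k^2\cdot\Q_k(\max_\ell\diam A_\ell>R)$. We apply Theorem~\ref{thm:thin}(iii) and a union bound over $\ell$.

To compute $u_k^R$, evolve $Z_k$ layer by layer in the Pauli basis and discard the strings whose support has diameter larger than $R$. At most $CL^D4^{(R+1)^D}$ strings are stored. One layer sends each of them to at most $16^{(R+1)^D}$ strings. The last claim follows with $R=C\log^3(L/\delta)$.
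\end{proof}

\section{Lazy training in the strong and variational formulations}\label{sec:lazy}

We now let the depth grow with the width.

\begin{ass}[Depth]\label{A5}
As $m\to\infty$ we have $L\to\infty$ and $\limsup\zeta L/\log m<1$.
\end{ass}

By Theorem~\ref{thm:kernel}, this gives $b\ge m^c$ for large $m$. Hence $\poly/b=O(1/L)$.

\begin{lem}\label{lem:init}
Assume A\ref{A1}--A\ref{A5}. Then:
\begin{enumerate}
\item[(i)] the Hessians in $\Theta$ of $u$ and of its $x$-derivatives of order at most two have operator norm at most $\poly/b$, for all $\Theta$ and $x$;
\item[(ii)] $\E\|\widehat K-\Phi\|^2_{C^4(Q\times Q)}\le C/L^2$;
\item[(iii)] $\E\|u(\Theta_0,\cdot)\|_{C^2(Q)}^2\le C$, and $u(\Theta_0,\cdot)$ converges in distribution in $C^2(Q)$ to the centered Gaussian process $\bar u_0$ with covariance $\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Section~\ref{sub:cones}, each row of these symmetric matrices has $\poly$ nonzero entries, each bounded by $\poly/b$.

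(ii) By the shift rule and Lemma~\ref{lem:moments}, each derivative of $u_k$ of fixed order has second moment at most $\poly\,\E u_k^2$. Any fixed derivative of $b^2b_K\widehat K$ is a sum of products of a derivative of $u_k$ and a derivative of $u_{k'}$, with $\poly$ products for each $k$. Bounding the second factor by $\poly$, we see that such a product has second moment at most $\poly\,\E u_k^2$. It is independent of all but $\poly$ of the others. So the sum has variance at most $\poly\,b^2$, and the derivative of $\widehat K$ has variance at most $\poly/b^2$. The Sobolev embedding gives $\E\|\widehat K-K\|^2_{C^4}\le\poly/b^2$, and we conclude with Theorem~\ref{thm:kernel}.

(iii) By Theorem~\ref{thm:kernel}, $\E\|u(\Theta_0,\cdot)\|^2_{H^j(Q)}$ is bounded for each $j$. This gives the moment bound and tightness in $C^2(Q)$.

A nontrivial linear combination of values of $u(\Theta_0,\cdot)$ at distinct points has the form $\sum_kX_k$. The $X_k$ are centered, $|X_k|\le C/b$, $\sum_k\E X_k^2\le C$, and the dependency neighborhoods have size $\poly$. The variance tends to the positive value prescribed by $\Phi$. Since $\sum_k\E|X_k|^3\le C/b$ and $\sum_k\E X_k^4\le C/b^2$, Theorem~\ref{thm:stein} gives a normal limit.
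\end{proof}

Let $\Phi_\Lambda(x)$ be the row vector with entries $\Lambda_i\Phi(x,\cdot)$, and let $\overline K=\Lambda\Phi_\Lambda$ be the Gram matrix. We claim that $\overline K$ is positive definite. The kernel $\Phi$ is the Fourier transform of a nondegenerate Gaussian density $\widehat\Phi$, so for a real vector $y$,
\[
y^T\overline Ky=\int_{\R^d}\Big|\sum_jy_j\Lambda_j(e^{i\omega\cdot x})\Big|^2\,\widehat\Phi(\omega)\,d\omega .
\]
If this vanishes, then $\sum_jy_j\Lambda_j$ annihilates all the exponentials. Their span is dense in $C^2(Q)$, so $y=0$. For $t\in[0,\infty]$ we may thus define the affine map
\[
\cS_t\psi=\psi-\Phi_\Lambda\,\overline K^{-1}\big(1-e^{-t\overline K}\big)(\Lambda\psi-Y),\qquad\psi\in C^2(Q).
\]
We write $O_{\mathbb P}(1/L)$ for a random variable whose product with $L$ is tight as $m\to\infty$.

\begin{thm}[The trained QPINN]\label{thm:lazy}
Assume A\ref{A1}--A\ref{A5}, fix a loss \eqref{eq:loss}, and let $\Theta_t$ solve \eqref{eq:flow}.
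\begin{enumerate}
\item[(i)] We have $\sup_{t\ge0}\|u(\Theta_t,\cdot)-\cS_tu(\Theta_0,\cdot)\|_{C^2(Q)}=O_{\mathbb P}(1/L)$. With probability tending to one, $\Theta_t$ has a limit $\Theta_\infty$ with zero loss.
\item[(ii)] For each $t\in[0,\infty]$, $u(\Theta_t,\cdot)$ converges in distribution in $C^2(Q)$ to $\bar u_t=\cS_t\bar u_0$. The law of $\bar u_\infty$ is that of $\bar u_0$ conditioned on $\Lambda\bar u_0=Y$.
\item[(iii)] The estimate in (i) still holds with $\cS_tu^R(\Theta_0,\cdot)$, where $R=C_2\log^3L$ and $C_2$ is a large constant. In the strong formulation this function can be evaluated at any $t$ and $x$ with $m^{1+o(1)}$ arithmetic operations.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Use the variable $z=\sqrt{b_K}\,(\Theta-\Theta_0)$, and let $J(z)$ be the differential of $z\mapsto u(\Theta,\cdot)\in C^2(Q)$. Put $\Phi_z=J(z)(\Lambda J(z))^T$ and $r_t=\Lambda u(\Theta_t,\cdot)-Y$. The flow reads
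\[
\dot z_t=-(\Lambda J(z_t))^Tr_t,\qquad\partial_tu(\Theta_t,\cdot)=-\Phi_{z_t}r_t,\qquad\dot r_t=-\Lambda\Phi_{z_t}r_t .
\]
Fix $M\ge1$. By Lemma~\ref{lem:init}, with probability at least $1-C/M^2$ we have $\|\widehat K-\Phi\|_{C^4}\le M/L$ and $\|u(\Theta_0,\cdot)\|_{C^2}\le M$. We work on this event and take $m$ large.

We have $\|J(0)\|^2\le C\|\widehat K\|_{C^4}\le C$, and $\|J(z)-J(0)\|\le\poly\|z\|_2/b$ by Lemma~\ref{lem:init}(i). So, for $\|z\|_2\le L$,
\[
\|J(z)\|\le C,\qquad\|\Phi_z-\Phi_\Lambda\|\le CM/L,\qquad\Lambda\Phi_z\succeq\lambda_0/2,
\]
where $\lambda_0$ is the smallest eigenvalue of $\overline K$. Until $z_t$ leaves this ball, $\|r_t\|_2\le CMe^{-\lambda_0t/2}$, and therefore $\int_0^t\|\dot z\|_2\le CM<L$. Hence $z_t$ never leaves the ball, and it converges to a point with zero loss. Duhamel's formula gives
\[
\|r_t-e^{-t\overline K}r_0\|_2\le CM^2L^{-1}\,t\,e^{-\lambda_0t/2}.
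\]
The time derivative of $\cS_tu(\Theta_0,\cdot)$ is $-\Phi_\Lambda e^{-t\overline K}r_0$. Subtracting and integrating in time bounds the supremum in (i) by $CM^2/L$.

(ii) The convergence follows from (i) and Lemma~\ref{lem:init}(iii). Write
\[
\bar u_0=\big(\bar u_0-\Phi_\Lambda\overline K^{-1}\Lambda\bar u_0\big)+\Phi_\Lambda\overline K^{-1}\Lambda\bar u_0 .
\]
Since $\bar u_0$ has covariance $\Phi$, the bracket is uncorrelated with $\Lambda\bar u_0$, and thus independent of it. Conditioning on $\Lambda\bar u_0=Y$ therefore yields the law of $\cS_\infty\bar u_0$.

(iii) The shift rule also applies to $u_k-u_k^R$, and by \eqref{eq:moments} the terms with different $k$ are orthogonal. So \eqref{eq:truncation} and the Sobolev embedding give
\[
\E\|u(\Theta_0,\cdot)-u^R(\Theta_0,\cdot)\|_{C^2(Q)}^2\le\poly\,e^{-cR^{1/3}}\le C/L^2
\]
if $C_2$ is large. The maps $\cS_t$ are Lipschitz uniformly in $t$, which proves the estimate. In the strong formulation, evaluating $\cS_tu^R$ requires $u^R$ and its first two derivatives at a fixed number of points. By Theorem~\ref{thm:simulation} and the shift rule, this costs $m\exp(O(\log^{3D}L))$ operations. This is $m^{1+o(1)}$ because $L=O(\log m)$.
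\end{proof}

In the strong formulation, the mean $\Phi_\Lambda\overline K^{-1}Y$ of $\bar u_\infty$ is the solution given by symmetric collocation with a Gaussian radial basis function \cite{Fas}. The law of $\bar u_\infty$ is the posterior of the probabilistic meshless method \cite{COSG}. A lazily trained network is in general not a posterior sample \cite{Lee}. Here it is one, because the NTK and the covariance have the same limit.

\section{Convergence to the solution of the PDE}\label{sec:pde}

Let $d\ge2$, and equip $B$ and $\partial B$ with their normalized volume and surface measures. Draw $n$ independent pairs $(x_i,\hat x_i)\in B\times\partial B$ from these measures, independently of the network. The empirical and population losses are
\begin{align*}
\cL_n(u)&=\frac1{2n}\sum_{i=1}^n\Big[\big(\A u(x_i)-f(x_i)\big)^2+\big(u(\hat x_i)-g(\hat x_i)\big)^2\Big],\\
\cL_\infty(u)&=\tfrac12\|\A u-f\|^2_{L^2(B)}+\tfrac12\|u-g\|^2_{L^2(\partial B)} .
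\end{align*}
The points are almost surely distinct, so Theorem~\ref{thm:lazy} applies to $\cL_n$. In this section $\bar u_t$ is the resulting limit, $\E$ also averages over the points, and constants do not depend on $n$, $t$, $f$ or $g$.

Let $\cH$ be the reproducing kernel Hilbert space of $\Phi$. Let $\mathscr P_k$ be the space of polynomials of degree at most $k$, and let $E(x)=e^{-x^T\Sigma x}$. With $y=\Sigma^{1/2}x$, the expansion
\[
\Phi(x,x')=\sum_{\mathbf j\in\mathbb N^d}\frac{2^{|\mathbf j|}}{\mathbf j!}\,y^{\mathbf j}E(x)\;y'^{\,\mathbf j}E(x')
\]
shows that $\|y^{\mathbf j}E\|_\cH^2\le\mathbf j!$. Expanding $P\in\mathscr P_k$ in Legendre polynomials, we see that the moduli of its coefficients in $y$ sum to at most $C^k\|P\|_{L^2(Q)}$. Hence, for $k\ge1$,
\begin{equation}\label{eq:polynorm}
\|PE\|_\cH^2\le(Ck)^k\,\|P\|^2_{L^2(Q)}\qquad\text{for all }P\in\mathscr P_k .
\end{equation}
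In particular $\cH$ is dense in $C^2(Q)$.

\begin{lem}[Stability and density]\label{lem:stability}
For every $u\in C^2(Q)$ we have $\|u-u^*\|^2_{L^2(B)}\le C\cL_\infty(u)$ and $\inf_{w\in\cH}\cL_\infty(u+w)=0$.
\end{lem}

\begin{proof}
In this proof the measures are not normalized. Let $\varphi\in H_0^1(B)$ solve $\A\varphi=u-u^*$. By Theorem~\ref{thm:necas}, $\varphi$ and its conormal derivative $\partial_a\varphi$ have $L^2$ norms at most $C\|u-u^*\|_{L^2(B)}$. Green's formula gives
\[
\|u-u^*\|^2_{L^2(B)}=\int_B\varphi\,(\A u-f)-\int_{\partial B}\partial_a\varphi\,(u-g),
\]
and the first claim follows.

For the second claim it suffices to show that the pairs $(\A w,w|_{\partial B})$, $w\in\cH$, are dense in $L^2(B)\times L^2(\partial B)$. Let $(\varphi,\psi)$ be orthogonal to them. By density, $\int_B\varphi\,\A w+\int_{\partial B}\psi w=0$ for all $w\in H^2(\R^d)$.

Extend $\varphi$ by zero. Extend $(a_{ij})$ to a bounded, Lipschitz, symmetric and uniformly elliptic matrix on $\R^d$. By the Lax--Milgram theorem there is a $\varphi'\in H^1(\R^d)$ with
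\[
\int_{\R^d}\big(a\nabla\varphi'\cdot\nabla w+\varphi'w\big)=\int_B\varphi w-\int_{\partial B}\psi w\qquad\text{for all }w\in H^1(\R^d).
\]
Then $\varphi-\varphi'$ is orthogonal to $(\A+1)H^2(\R^d)$, which is all of $L^2(\R^d)$ by elliptic regularity. So $\varphi\in H^1(\R^d)$. Since $\varphi$ vanishes outside $B$, it lies in $H^1_0(B)$. It solves $\A\varphi=0$ in $B$, so $\varphi=0$, and then $\psi=0$.
\end{proof}

\begin{lem}\label{lem:oracle}
For all $t\ge1$ and $n\ge1$,
\[
\E\cL_\infty(\bar u_t)\le\E\min_{w\in\cH}\Big[\cL_\infty(\bar u_0+w)+\frac{\|w\|_\cH^2}{2t}\Big]+\frac{Ct}{\sqrt n}\,\E\cL_\infty(\bar u_0).
\]
\end{lem}

\begin{proof}
The function $w_t=\bar u_t-\bar u_0$ is the gradient flow in $\cH$, started at $0$, of the convex functional $w\mapsto\cL_n(\bar u_0+w)$. Hence, for all $w\in\cH$,
\begin{equation}\label{eq:convex}
\cL_n(\bar u_t)\le\cL_n(\bar u_0+w)+\frac{\|w\|_\cH^2}{2t},\qquad\|w_t\|_\cH^2\le t\,\cL_n(\bar u_0).
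\end{equation}
The first bound follows by integrating $\frac d{dt}\frac12\|w_t-w\|_\cH^2\le\cL_n(\bar u_0+w)-\cL_n(\bar u_t)$, since the loss decreases. The second follows from the energy identity and the Cauchy--Schwarz inequality. The minimizer in the statement does not depend on the points, so \eqref{eq:convex} bounds $\E\cL_n(\bar u_t)$ by the first term of the claim.

Next we write
\[
(\cL_\infty-\cL_n)(\bar u_t)=(\cL_\infty-\cL_n)(\bar u_0)+\langle\Delta_1,w_t\rangle_\cH+\langle w_t,\Delta_2w_t\rangle_\cH .
\]
Given $\bar u_0$, the vector $\Delta_1$ and the Hilbert--Schmidt operator $\Delta_2$ are averages of $n$ independent centered terms. The functionals $w\mapsto\A w(x)$ and $w\mapsto w(\hat x)$ are uniformly bounded on $\cH$. So $\E\|\Delta_1\|^2\le Cn^{-1}\E\cL_\infty(\bar u_0)$, and the terms of $\Delta_2$ are bounded. The conditional mean of $\|\Delta_2\|$ given one pair of points is thus at most $Cn^{-1/2}$, whence
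\[
\E\big[\|\Delta_2\|\,\cL_n(\bar u_0)\big]\le Cn^{-1/2}\,\E\cL_\infty(\bar u_0).
\]
The first term of the decomposition has mean zero, and the second bound in \eqref{eq:convex} controls the other two.
\end{proof}

\begin{thm}[Points, time and accuracy]\label{thm:pde}
Assume A\ref{A1}--A\ref{A5} and $d\ge2$.
\begin{enumerate}
\item[(i)] If $t\to\infty$ and $n\ge t^3$, then $\E\|\bar u_t-u^*\|^2_{L^2(B)}\le C\,\E\cL_\infty(\bar u_t)\to0$.
\item[(ii)] Let $s\ge3$ be an integer. For all large $t$,
\[
c\,\Big(\frac{\log\log t}{\log t}\Big)^{2(s-2)}\le\sup_{\|u^*\|_{H^s(Q)}\le1}\E\cL_\infty(\bar u_t)\le C\,\Big(\frac{\log\log t}{\log t}\Big)^{2(s-2)},
\]
where the data are $f=\A u^*$ and $g=u^*|_{\partial B}$. The upper bound holds for $n\ge t^3$, and the lower bound holds for every $n$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma~\ref{lem:stability}, the minimum in Lemma~\ref{lem:oracle} tends to zero for each realization of $\bar u_0$. It is dominated by $\cL_\infty(\bar u_0)$, so its mean tends to zero. The other term is $O(t^{-1/2})$.

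(ii) \emph{Upper bound.} Let $\psi=(u^*-\bar u_0)/E$. Since $\Phi$ is smooth, $\E\|\psi\|^2_{H^s(Q)}\le C$. By Jackson's theorem (Theorem~\ref{thm:jackson}) there is a $P\in\mathscr P_k$ with $\|\psi-P\|_{H^2(Q)}\le Ck^{2-s}\|\psi\|_{H^s(Q)}$. We take $w=PE$ in Lemma~\ref{lem:oracle}. The trace inequality and \eqref{eq:polynorm} give
\[
\E\cL_\infty(\bar u_t)\le C\big(k^{-2(s-2)}+(Ck)^kt^{-1}+t^{-1/2}\big).
\]
We choose $k=\lfloor\frac12\log t/\log\log t\rfloor$, so that $(Ck)^k\le t^{1/2}$ for large $t$.

\emph{Lower bound.} Let $w=\cS_t0$ be the mean of $\bar u_t$ given the points. By Jensen's inequality, $\E\cL_\infty(\bar u_t)\ge\E\cL_\infty(w)$. By \eqref{eq:convex} with initial function $0$, $\E\|w\|_\cH^2\le Ct$.

Every directional derivative of $w$ of order $j\ge1$ is bounded by $\|w\|_\cH(\int|\omega|^{2j}\widehat\Phi)^{1/2}\le(Cj)^{j/2}\|w\|_\cH$. So the Taylor polynomial $P_w\in\mathscr P_k$ of $w$ at the center of $Q$ satisfies $\|w-P_w\|_{C^2(Q)}\le(C/k)^{k/2}\|w\|_\cH$. With $k=\lceil3\log t/\log\log t\rceil$, we get $\E\|w-P_w\|^2_{C^2(Q)}\le C/t$ for large $t$.

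Divide a fixed cube inside $B$ into $(k+2)^d$ equal subcubes, and put a rescaled copy of one smooth bump function in each. The span of these bumps has dimension larger than $\dim\mathscr P_k$. It therefore contains a $u^*$ with $\|u^*\|_{H^s(Q)}=1$ such that $\A u^*$ is orthogonal to $\A\mathscr P_k$ in $L^2(B)$. By scaling and ellipticity,
\[
1\le Ck^s\|u^*\|_{L^2},\qquad
k^2\|u^*\|^2_{L^2}\le C\|\nabla u^*\|_{L^2}^2\le C\|\A u^*\|_{L^2}\|u^*\|_{L^2}.
\]
Thus $\|\A(P_w-u^*)\|_{L^2(B)}\ge\|\A u^*\|_{L^2(B)}\ge ck^{2-s}$. We conclude that $(\E\cL_\infty(w))^{1/2}\ge ck^{2-s}-Ct^{-1/2}$, which proves the claim.
\end{proof}

By Theorem~\ref{thm:lazy}(ii), part (i) has a consequence for finite circuits. For every $\delta>0$ there are $t$ and $n$ such that, for all large $m$, the trained QPINN satisfies $\|u(\Theta_t,\cdot)-u^*\|_{L^2(B)}<\delta$ with probability at least $1-\delta$.

\section{A comparison with previous results}\label{sec:comparison}

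The theorems of \cite{GD,MGPD,MD} allow more general architectures than ours, but they take the positivity and the convergence of the kernel as hypotheses. For locally scrambled lattice circuits we prove both properties and identify the limit. We also find the orders of the normalizations: $b^2\asymp me^{-\zeta L}$ and $b_K\asymp L$. The general estimate in \cite{MD} only places $b_K$ between a constant and the size of a light cone, which here is of order $L^{D+1}$.

The lazy training bound of \cite{MD} could not be quoted in Section~\ref{sec:lazy}. It assumes that the $x$-derivative of an entire layer has norm at most one, which fails when a positive fraction of the qubits carries the input as in \eqref{eq:circuit}. Our proof follows the familiar argument based on a small Hessian \cite{COB,LZB,ABT}, and we claim no novelty for that method. Likewise, it is known that a fixed Gaussian kernel approximates Sobolev functions only at a logarithmic rate \cite{SZ}. Theorem~\ref{thm:pde} gives the sharp form of this effect for the physics-informed loss.

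Gaussian profiles have appeared before in circuits without spatial structure. Barthe and P\'erez-Salinas \cite{BPS} find a Gaussian frequency profile when the layers are Haar random on the whole register. Wang and Liu \cite{WL} find a Gaussian profile for the mean NTK of quantum signal processing. For brickwork circuits, \cite{Mhiri} bounds the variances of the Fourier coefficients with a single encoding layer. Upper and lower bounds on the variance of local costs in layered circuits are given in \cite{Cerezo,Napp}. Theorem~\ref{thm:thin}(i) shows that in our setting the decay is a pure exponential, with no polynomial correction.

The Markov chain on Pauli supports and its description by domain walls are standard \cite{ODP,NVH}; see \cite{Ware} for general two-qubit gates. The physical picture behind Section~\ref{sec:gap} is due to \cite{NRVZ}, who argue that thin histories dominate correlation functions in $D\ge2$. They also show that wide histories can dominate on a chain, so our result should not be expected for $D=1$. For CZ the exact domain-wall weights are $\frac49,\frac19,-\frac29,\frac49$, with total modulus $\frac{11}9$, whereas the weights in \eqref{eq:domination} sum to $\frac89$. This is why we work with inequalities and with the purity norm. Lemma~\ref{lem:droplets} is in the spirit of the HVZ theorem, where the essential spectrum comes from separated clusters. Related quasi-stationary results modulo translations are known for the subcritical contact process \cite{AEGR}.

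The algorithm of Theorem~\ref{thm:simulation} is a form of Pauli propagation. For locally scrambling circuits, \cite{Ang} reaches an additive error $\delta$ on any architecture, at a cost $L^{O(\log(1/\delta))}$ on a lattice, up to polynomial factors. To beat the trivial estimate $0$, the error must be below $e^{-\zeta L/2}$, and that cost becomes $L^{O(L)}$. For our circuits, Theorem~\ref{thm:simulation} reduces it to a quasi-polynomial in $L$. Our guarantee is relative to the variance; it is not a relative error for each individual circuit.

\section{Conclusions}\label{sec:conclusions}

For locally scrambled circuits on lattices of dimension at least two, the large Hilbert space of a light cone plays no role in the lazy limit. The contributing Pauli strings stay small, and the trained QPINN reduces to Gaussian-kernel collocation. This limit solves the elliptic problem, at a sharp logarithmic rate in the training time when the encoding scale is fixed as in A\ref{A4}.

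Several questions remain open. The constants $\zeta$ and $\Sigma$ are defined by an eigenvalue problem, and we have no closed formula for them. Our training results take the width to infinity for a fixed training set, and we have not optimized the condition $n\ge t^3$. For dual-unitary gates the irreducibility argument in Theorem~\ref{thm:gap} breaks down. Finally, it would be valuable to replace the one-qubit $2$-designs by random rotations about fixed axes, or to find a lattice circuit of that kind whose deep kernel is not Gaussian.

\appendix
\section{Known results used in the proofs}\label{app}

\begin{thm}[{\cite{Nus}, \cite[Chapter V]{Sch}}]\label{thm:KR}
Let $T$ be a positive operator on a Banach lattice, with spectral radius $\mu>0$. Suppose that there are finite-rank operators $T_q$ with $\limsup_q\|T^q-T_q\|^{1/q}<\mu$. Then, outside some disc of radius smaller than $\mu$, the spectrum of $T$ consists of finitely many eigenvalues of finite algebraic multiplicity. Moreover, $T$ and its adjoint have nonzero positive eigenvectors with eigenvalue $\mu$.
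\end{thm}

\begin{thm}[{\cite[Section 3]{Ross}}]\label{thm:stein}
Let $X_1,\dots,X_m$ be centered random variables with finite fourth moments, and let $V>0$ be the variance of their sum. Suppose that each $X_k$ is independent of the family of the variables outside a set of at most $\Delta$ indices. Then the Wasserstein distance between $V^{-1/2}\sum_kX_k$ and a standard normal variable is at most
\[
\frac{\Delta^2}{V^{3/2}}\sum_k\E|X_k|^3+\frac{C\Delta^{3/2}}{V}\Big(\sum_k\E X_k^4\Big)^{1/2},
\]
where $C$ is an absolute constant.
\end{thm}

\begin{thm}[{Ne\v cas; see \cite[Theorem 4.24]{McL}}]\label{thm:necas}
Let $B$ and $\A$ be as in Section~\ref{sub:data}. If $\varphi\in H^1_0(B)$ and $\A\varphi\in L^2(B)$, then the conormal derivative of $\varphi$ belongs to $L^2(\partial B)$, and
\[
\|\varphi\|_{H^1(B)}+\|\partial_a\varphi\|_{L^2(\partial B)}\le C\|\A\varphi\|_{L^2(B)} .
\]
\end{thm}

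\begin{thm}[Jackson]\label{thm:jackson}
Let $s\ge2$ and $k\ge1$ be integers. For every $\psi\in H^s(Q)$ there is a $P\in\mathscr P_k$ with $\|\psi-P\|_{H^2(Q)}\le Ck^{2-s}\|\psi\|_{H^s(Q)}$.
\end{thm}

\begin{proof}
After an affine change of variables, $Q$ lies inside $(-1,1)^d$. Extend $\psi$ to an $H^s$ function supported in a fixed compact subset of this open cube, and substitute $x_i=\cos\vartheta_i$. The result is an even periodic function of class $H^s$. Truncating its Fourier series at frequency $k/d$ in each variable gives an $H^2$ error of order $k^{2-s}$, and the truncation is a polynomial in $x$ of degree at most $k$. The substitution is a diffeomorphism near $Q$, so the bound transfers to $H^2(Q)$.
\end{proof}

\end{document}
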